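\documentclass[10pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage[margin=3.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\codim}{codim}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nn}{\overline{n}}

\begin{document}

\title{Trades of bounded length and the dimension of simple games with a given number of types of voters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $2$-trade robust simple game with two types of voters is weighted, but this fails for three types. We show what remains true for any number $t\ge 2$ of types, independently of the number of voters. Every $2$-trade robust game is a union of at most $(t-1)^t$ games of dimension at most $(t-1)^t$. A game is weighted if and only if it extends to a $2$-trade robust game with the same types when each voter is split into $t-1$ delegates. If trades up to a length depending only on $t$ are excluded, then the dimension and the codimension add up to at most $2^t$. The least length that bounds the dimension is doubly exponential in $t$. Finally, no bound on the dimension that is subexponential in $t$ follows from excluding trades up to a length depending only on $t$.
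\end{abstract}

\section{Introduction}

Weighted games, or threshold functions, are valued because a short list of numbers describes them. By the theorem of Elgot~\cite{Elg} and Chow~\cite{Cho}, in the form given by Taylor and Zwicker~\cite{TZ92}, a simple game is weighted exactly when no list of winning coalitions can be turned into a list of losing ones by trading voters. Lists of bounded length do not suffice~\cite{TZ95}. For $n$ voters the necessary length can be $n^{(1/2+o(1))n}$, as Han~\cite{Han} recently proved.

Actual voting systems often have many voters but few types of equivalent voters. It is therefore natural to ask what a trade test can certify if its length depends only on the number $t$ of types. For $t=2$, trades between two coalitions decide weightedness. This is a theorem of Herranz~\cite{Her}; see also \cite{HTY,KNT} for geometric versions. Freixas, Freixas and Kurz~\cite{FFK} strengthened it, for complete games, to invariant trades. They also found $2$-trade robust games with three types that are not weighted. They asked for which values of $t$, and of the number $r$ of shift-minimal winning vectors, arbitrarily long trades are needed.

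For general $t$, the positive results known to us are approximate. Einy and Haimanko~\cite{EH} proved that a $2$-trade robust game with a bounded number of classes, all of them large, is close to a weighted game. Their result is a finite counterpart of a theorem of Einy and Neyman~\cite{EN} on non-atomic games. Exact descriptions of non-weighted games use intersections of weighted games~\cite{TZ99} or more general Boolean combinations~\cite{FEW}. The least number of weighted games in an intersection is the dimension. A bound on $t$ alone does not control it: Kurz~\cite{Kur} constructed complete games with two types whose dimension is exponential in $n$.

We prove that, for every $t\ge2$, trade tests of bounded length do certify an exact description by boundedly many weighted games.
\begin{enumerate}
\item In a $2$-trade robust game, the winning vectors of any residue class modulo $t-1$ can be separated by a hyperplane from the losing vectors of any residue class (Theorem~\ref{T:residue}). Hence the game is a union of at most $(t-1)^t$ games of dimension at most $(t-1)^t$. For $t=2$ this is Herranz's theorem.
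\item A game is weighted if and only if it has a $2$-trade robust refinement, with the same types, in which each voter is replaced by $t-1$ delegates (Theorem~\ref{T:refine}). Fewer than $t/2$ delegates are not enough (Theorem~\ref{T:half}).
\item In a $(100t^3)^{2^t}$-trade robust game, the dimension and the codimension add up to at most $2^t$ (Theorem~\ref{T:dim}).
\item Both rates of growth in the last statement are unavoidable. For $t\ge3$, games that are $2^{2^{t-3}}$-trade robust can have dimension exponential in $n$ (Theorem~\ref{T:sylvester}). For $t\ge4$ and every $k$, some $k$-trade robust game has dimension at least $2^{\lfloor t/4\rfloor}/t^2$ (Theorem~\ref{T:exp}).
\end{enumerate}
The upper bounds place no condition on the sizes of the classes.

Section~\ref{S:term} fixes the terminology. Section~\ref{S:two} treats $2$-trade robust games, and Section~\ref{S:long} treats longer trades. The lower bounds are proved in Section~\ref{S:lower}. Section~\ref{S:r} transfers the upper bounds from $t$ to $r$. Open problems and a conclusion follow.

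\section{Terminology and coalition vectors}\label{S:term}

A \emph{simple game} $G=(N,\mathcal W)$ consists of a set $N$ of $n$ voters and a family $\mathcal W$ of \emph{winning} coalitions. The family contains $N$, does not contain $\emptyset$, and is closed under taking supersets. All other coalitions are \emph{losing}. The game is \emph{weighted} if there are nonnegative weights and a positive quota such that the winning coalitions are those whose weight reaches the quota. The \emph{dimension} $\dim G$ is the least number of weighted games on $N$ whose intersection is $G$. The \emph{codimension} $\codim G$ is defined in the same way with unions.

A \emph{trade of length $j\ge 1$} consists of $j$ winning and $j$ losing coalitions, with repetitions allowed, such that each voter occurs equally often in the two lists. A game is \emph{$k$-trade robust} if it has no trade of length at most $k$. In threshold logic this property is called $k$-asummability. A weighted game has no trades.

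Two voters are \emph{equivalent} if interchanging them preserves $\mathcal W$. If the equivalence classes are $N_1,\dots,N_t$, we say that $G$ has \emph{$t$ types}. Games with one type are weighted, so we assume $t\ge2$. Put $n_j=|N_j|$, $\nn=(n_1,\dots,n_t)$ and
\[
\Lambda(\nn)=\{x\in\Z^t: 0\le x\le \nn\},
\]
where inequalities between vectors are componentwise. Whether a coalition $X$ wins depends only on its \emph{vector} $(|X\cap N_1|,\dots,|X\cap N_t|)$. Thus $\Lambda(\nn)$ splits into the set $W$ of winning vectors and the set $L$ of losing vectors. A weighted game on $N$ is \emph{type preserving} if it has weights that are constant on each $N_j$. It is then given by one inequality $w\cdot x\ge q$ on $\Lambda(\nn)$.

We write $e_j$ for the unit vectors, $\one$ for the all-ones vector, and $|c|$ for the sum of the coordinates of a vector $c$. Trades can be expressed with vectors, as in \cite[Section 4.1]{FFK}.

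\begin{lemma}\label{L:vector}
The following are equivalent: (a) $G$ has a trade of length $j$; (b) there are $x_1,\dots,x_j\in W$ and $y_1,\dots,y_j\in L$ with $\sum x_i=\sum y_i$; (c) there are such vectors with $\sum x_i\le\sum y_i$.
\end{lemma}

\begin{proof}
Clearly (a) implies (c). Given (c), decrease coordinates of the $y_i$ until equality holds. The vectors remain losing, so (b) follows. Given (b), arrange each class in a cycle. Starting from a fixed voter, deal consecutive voters to the first winning coalition, then to the second, and so on. Do the same for the losing coalitions. Each voter is used equally often in the two deals.
\end{proof}

\begin{example}\label{E:three}
Let $\nn=(3,3,5)$. Let $(a,b,c)$ win if $a\ge1$, $a+b\ge2$ and $a+b+c\ge4$, or if $a+b\ge1$ and $a+b+c\ge5$. This game is $2$-trade robust \cite[Section 7]{FFK}. It is not weighted, because a winning vector is the average of three losing ones:
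\[
3\cdot(1,1,2)=(3,0,0)+(0,3,1)+(0,0,5).
\]
\end{example}

We will use the following standard consequence of the Sauer--Shelah lemma:
\begin{equation}\label{E:count}
\text{closed halfspaces cut at most $(P+1)^{t+1}$ subsets out of $P$ points of $\R^t$.}
\end{equation}

\section{What the test of $\mathbf{2}$-trade robustness certifies}\label{S:two}

\subsection{Separation of residue classes}

Two integer vectors are \emph{congruent modulo $m$} if their difference lies in $m\Z^t$. We will break a long trade between congruent winning vectors and congruent losing vectors into steps, each of which involves only four vectors. The first lemma supplies the vectors used in these steps.

\begin{lemma}\label{L:grid}
Let $G$ be $2$-trade robust, and let $x_1,\dots,x_p\in W$ be pairwise congruent modulo $m$. If $c\in\Z^p_{\ge0}$ and $|c|=m$, then $\frac1m\sum c_ix_i\in W$. The same holds with $L$ in place of $W$.
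\end{lemma}

\begin{proof}
First, every integer point on a segment between two winning vectors is winning (cf.\ \cite[Lemma 2.15]{KNT}). Indeed, list these equally spaced points as $z_0,\dots,z_l$. If $z_i$ and $z_j$ were the first and the last losing ones, then $z_{i-1}+z_{j+1}=z_i+z_j$ would be a trade of length two.

By congruence, $\frac1m\sum c_ix_i$ is an integer vector. We use induction on the number of nonzero entries of $c$. The case of one entry is trivial. If $c_i,c_j>0$ with $i\ne j$, replace $(c_i,c_j)$ once by $(c_i+c_j,0)$ and once by $(0,c_i+c_j)$. This gives two winning vectors, and our vector lies on the segment between them. The proof for $L$ is identical.
\end{proof}

The difficulty is to order the steps so that they never leave $\Lambda(\nn)$. This is a rearrangement problem in the spirit of the Steinitz lemma~\cite{GS}. The vectors may lie on the boundary of the box, so we need one-sided error bounds. They are provided by the apportionment methods of Adams and Jefferson; see \cite{BY}.

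\begin{lemma}\label{L:app}
Let $\lambda\in\R^p$ have positive entries with sum $1$, and let $H$ be a positive integer with $H\lambda\in\Z^p$. There are nondecreasing sequences $\alpha(h)$ and $\beta(h)$ in $\Z^p$, $0\le h\le H$, both running from $0$ to $H\lambda$, such that
\[
|\alpha(h)|=|\beta(h)|=h,\qquad \alpha(h)\ge(h-p+1)\lambda,\qquad \beta(h)\le(h+p-1)\lambda .
\]
\end{lemma}

\begin{proof}
List the $H$ pairs $(i,l)$ with $1\le l\le H\lambda_i$ in nondecreasing order of the value $l/\lambda_i$. Let $\beta_i(h)$ count the pairs with first entry $i$ among the first $h$ pairs. For $h\ge1$, let $\sigma$ be the value of the $h$th pair. Then $\sigma\lambda_i-1\le\beta_i(h)\le\sigma\lambda_i$ for all $i$, with equality on the right for at least one $i$. Summing gives $h\ge\sigma-(p-1)$, and hence $\beta(h)\le\sigma\lambda\le(h+p-1)\lambda$. Finally put $\alpha(h)=H\lambda-\beta(H-h)$.
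\end{proof}

\begin{theorem}\label{T:residue}
Let $G$ be a $2$-trade robust simple game with $t\ge 2$ types, and let $m\ge t-1$ be an integer. Let $A\subseteq W$ and $B\subseteq L$ be nonempty, and suppose that each of them lies in a single residue class modulo $m$. Then there is $w\in\R^t_{\ge0}$ with $w\cdot x>w\cdot y$ for all $x\in A$ and $y\in B$.
\end{theorem}

\begin{proof}
Suppose that there is no such $w$. By the separation theorem, the compact convex set $\conv B-\conv A$ meets $\R^t_{\ge0}$. Hence the linear program that maximizes $\varepsilon$ subject to
\[
\sum_{x\in A}\lambda_xx+\varepsilon\one+f=\sum_{y\in B}\mu_yy,\qquad |\lambda|=|\mu|=1,\qquad \lambda,\mu,f\ge0
\]
has a finite nonnegative optimum. Eliminating the free variable $\varepsilon$ leaves $t+1$ equations in nonnegative variables. So there is a rational optimal solution in which at most $t+1$ of these variables are nonzero. We obtain $x_1,\dots,x_p\in A$ and $y_1,\dots,y_{p'}\in B$, and positive rational vectors $\lambda,\mu$ with $|\lambda|=|\mu|=1$, such that
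\begin{equation}\label{E:support}
d:=\sum_j\mu_jy_j-\sum_i\lambda_ix_i\ \ge\ 0\qquad\text{and}\qquad (p-1)+(p'-1)\le t-1\le m.
\end{equation}

Choose a positive integer $\ell$ with $\ell\lambda$ and $\ell\mu$ integral. Apply Lemma~\ref{L:app} with $H=\ell m$, taking the sequence $\alpha$ for $\lambda$ and the sequence $\beta$ for $\mu$. For $1\le k\le\ell$ put
\[
\xi_k=\frac1m\sum_i\bigl(\alpha_i(km)-\alpha_i(km-m)\bigr)x_i,\qquad
\eta_k=\frac1m\sum_j\bigl(\beta_j(km)-\beta_j(km-m)\bigr)y_j .
\]
By Lemma~\ref{L:grid}, every $\xi_k$ is winning and every $\eta_k$ is losing. Moreover, $\sum_k\eta_k-\sum_k\xi_k=\ell d$.

Now let $\sigma_k=(k-1)m+p'-1$ and
\[
\zeta_k=(\xi_1+\dots+\xi_k)-(\eta_1+\dots+\eta_{k-1})+\frac{\sigma_k}{m}\,d\qquad(1\le k\le \ell).
\]
Substituting the definitions gives
\[
\zeta_k=\sum_i\frac{\alpha_i(km)-\sigma_k\lambda_i}{m}\,x_i+\sum_j\frac{\sigma_k\mu_j-\beta_j(km-m)}{m}\,y_j .
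\]
The coefficients sum to $1$. Those of the $y_j$ are nonnegative by Lemma~\ref{L:app}. Those of the $x_i$ are nonnegative as well, because $km-p+1\ge\sigma_k$ by (\ref{E:support}). Hence $0\le\zeta_k\le\nn$, and the vector $z_k=\lfloor\zeta_k\rfloor$, rounded componentwise, belongs to $\Lambda(\nn)$.

Since $z_1\ge\xi_1$, the vector $z_1$ is winning. For $k<\ell$ we have $\zeta_{k+1}=\zeta_k+\xi_{k+1}-\eta_k+d$, and therefore
\[
z_k+\xi_{k+1}\le z_{k+1}+\eta_k .
\]
If $z_k$ is winning, then $z_{k+1}$ is winning too, since otherwise Lemma~\ref{L:vector} gives a trade of length two. So $z_\ell$ is winning. On the other hand $\sigma_\ell\le\ell m$, so that
\[
z_\ell\le\zeta_\ell=\eta_\ell-\Bigl(\ell-\frac{\sigma_\ell}{m}\Bigr)d\le\eta_\ell .
\]
This is impossible, because $\eta_\ell$ is losing.
\end{proof}

\subsection{Representation by boundedly many weighted games}

\begin{theorem}\label{T:boolean}
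Every $2$-trade robust simple game with $t\ge2$ types is a union of at most $(t-1)^t$ games, each of which is an intersection of at most $(t-1)^t$ type preserving weighted games.
\end{theorem}

\begin{proof}
Split $W$ and $L$ into their nonempty parts $W_a$ and $L_b$ according to the residue classes modulo $t-1$. Apply Theorem~\ref{T:residue} to $W_a$ and $L_b$, and take the least weight of a member of $W_a$ as the quota. This gives a type preserving weighted game $G_{ab}$ in which $W_a$ wins and $L_b$ loses. A vector of $W_a$ wins in $G_{ab}$ for every $b$, and a vector of $L_b$ loses in $G_{ab}$ for every $a$. Hence $G=\bigcup_a\bigcap_bG_{ab}$.
\end{proof}

The number of complete games grows exponentially in $n$ already for two types; see \cite[Section 4.3]{FFK}. The $2$-trade test reduces the count to a polynomial for every fixed $t$.

\begin{corollary}
Up to isomorphism, the number of $2$-trade robust simple games with $n$ voters and $t\ge 2$ types is at most $(n+1)^{t+t(t+1)(t-1)^{2t}}$.
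\end{corollary}

\begin{proof}
There are at most $(n+1)^t$ choices of $\nn$, and $\Lambda(\nn)$ has fewer than $(n+1)^t$ elements. Apply (\ref{E:count}) to each of the games $G_{ab}$, repeating some of them if necessary so that both indices take $(t-1)^t$ values.
\end{proof}

\subsection{A characterization of weighted games}

Replace every voter of $G$ by $m$ \emph{delegates}. An \emph{$m$-fold refinement} of $G$ is a simple game $G'$ on the delegates with two properties. First, all delegates coming from the same class $N_j$ are equivalent in $G'$. Second, a coalition wins in $G$ exactly when the set of all its delegates wins in $G'$.

Delegates of inequivalent voters cannot be equivalent, so $G'$ also has $t$ types. Its vectors form the set $\Lambda(m\nn)$, and $mx$ wins in $G'$ exactly when $x$ wins in $G$. The idea of obtaining additivity by subdividing atoms is familiar from comparative probability~\cite{KPS}. Here a subdivision whose size is linear in $t$ is enough.

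\begin{theorem}\label{T:refine}
Let $G$ be a simple game with $t\ge2$ types, and let $m\ge t-1$. Then $G$ is weighted if and only if it has a $2$-trade robust $m$-fold refinement.
\end{theorem}

\begin{proof}
If $G$ is weighted, averaging a representation over the permutations within the classes gives a representation $w\cdot x\ge q$ on $\Lambda(\nn)$. The inequality $w\cdot x\ge mq$ on $\Lambda(m\nn)$ defines a weighted refinement. Conversely, apply Theorem~\ref{T:residue} to a $2$-trade robust refinement, with $A=\{mx:x\in W\}$ and $B=\{my:y\in L\}$. The resulting $w$ separates $W$ from $L$.
\end{proof}

\section{Longer trades and the dimension}\label{S:long}

In Example~\ref{E:three} a winning vector lies in the convex hull of the losing ones. We show that this kind of failure is always detected by a trade of length at most
\[
K(t)=(100t^3)^{2^t}.
\]
The proof finds an integer point deep inside a lattice simplex by simultaneous approximation. This method comes from the work of Hensley~\cite{Hen}, Lagarias and Ziegler~\cite{LZ} and Pikhurko~\cite{Pik} on volumes of lattice polytopes.

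\begin{lemma}\label{L:holes}
If $G$ has $t$ types and is $K(t)$-trade robust, then $L\cap\conv W=\emptyset$ and $W\cap\conv L=\emptyset$.
\end{lemma}

\begin{proof}
The argument is symmetric in $W$ and $L$, so suppose that $L\cap\conv W\neq\emptyset$. Consider the simplices that have winning vertices and contain a losing vector. Choose one, $\Delta=\conv\{x_0,\dots,x_d\}$, with the fewest integer points. Then $1\le d\le t$.

By minimality, the proper faces of $\Delta$ contain no losing vector, so the relative interior contains an integer point. Moreover, every integer point of $\Delta$ other than a vertex is losing. Otherwise we could subdivide $\Delta$ at a winning point and pass to a smaller simplex.

Among the integer points of the relative interior, choose $y=\sum\lambda_ix_i$ so that the product of its barycentric coordinates is as large as possible. Number the vertices so that $\lambda_0\ge\dots\ge\lambda_d>0$. In particular $\lambda_0\ge1/(t+1)$. Put
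\[
\varepsilon=\frac1{10t},\qquad \pi_0=1,\qquad \pi_j=\prod_{i=1}^j(\varepsilon\lambda_i).
\]

Fix $0\le j\le d$. By Minkowski's theorem on linear forms there are integers $k,c_1,\dots,c_j$, not all zero, with $0\le k\le1/\pi_j$ and $|k\lambda_i-c_i|<\varepsilon\lambda_i$ for $1\le i\le j$. Here $k\ge1$, since $\varepsilon\lambda_i<1$. Set $c_i=0$ for $i>j$, set $c_0=k-\sum_{i\ge1}c_i$, and let $u_i=k\lambda_i-c_i$ for $0\le i\le d$. Then $\sum u_i=0$, the vector $\sum u_ix_i=ky-\sum c_ix_i$ is integral, and
\begin{equation}\label{E:u0}
|u_0|\le\varepsilon+k\sum_{i>j}\lambda_i .
\end{equation}

We claim that $\lambda_{j+1}>\varepsilon\pi_j/t$ if $j<d$. Otherwise (\ref{E:u0}) gives $|u_0|\le2\varepsilon\le2\varepsilon(t+1)\lambda_0$. Consider the integer point with barycentric coordinates $\lambda+u$. The ratio $(\lambda_i+u_i)/\lambda_i$ is at least $1-2\varepsilon(t+1)$ for $i=0$, at least $1-\varepsilon$ for $1\le i\le j$, and equal to $k+1\ge2$ for $i>j$. All these ratios are positive, and their product is at least $2(1-(3t+1)\varepsilon)>1$. This contradicts the choice of $y$ and proves the claim.

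With $\theta=\varepsilon^2/t=1/(100t^3)$, the claim gives $\theta\pi_{j+1}>(\theta\pi_j)^2$. Hence $\theta\pi_d\ge\theta^{2^d}$, and so $1/\pi_d\le K(t)$.

Now take the integers $k,c_i$ obtained for $j=d$. Then $k\le K(t)$ and $|u_i|<\lambda_i$ for all $i$, including $i=0$ by (\ref{E:u0}). Thus $c_i=k\lambda_i-u_i>0$. The integer point $y'$ with barycentric coordinates $\lambda-u$ lies in the relative interior of $\Delta$, so it is losing. The identity
\[
\sum_{i=0}^dc_ix_i=(k-1)y+y'
\]
is a trade of length $k$, a contradiction.
\end{proof}

We also use the integer Helly theorem of Doignon~\cite{Doi}: \emph{if finitely many convex subsets of $\R^t$ have no common integer point, then some $2^t$ or fewer of them have none.}

\begin{theorem}\label{T:dim}
Every $K(t)$-trade robust simple game $G$ with $t$ types satisfies
\[
\dim G+\codim G\le2^t .
\]
The bound holds even if only type preserving weighted games are allowed.
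\end{theorem}

\begin{proof}
Consider the polyhedra $P^+=\conv W+\R^t_{\ge0}$ and $P^-=\conv L-\R^t_{\ge0}$. The affine map that replaces the $j$th coordinate by $n_j$ sends $W$ into itself, and hence $\conv W$ into itself. By convexity, a point of $\conv W$ stays in $\conv W$ when its $j$th coordinate is raised to any value up to $n_j$. Thus $P^+\cap\Lambda(\nn)\subseteq\conv W$. In the same way $P^-\cap\Lambda(\nn)\subseteq\conv L$.

An integer point of $P^+\cap P^-$ would lie in $\Lambda(\nn)=W\cup L$, and therefore in both convex hulls. By Lemma~\ref{L:holes} there is no such point.

Describe $P^+$ by finitely many inequalities $w\cdot x\ge q$, and $P^-$ by finitely many inequalities $w'\cdot x\le q'$. All the vectors $w$ and $w'$ are nonnegative. By Doignon's theorem we can select $a$ inequalities of the first kind and $b$ of the second, with $a+b\le2^t$, that have no common integer solution.

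A losing vector satisfies all inequalities of the second kind, so it violates a selected one of the first kind. A winning vector satisfies all those of the first kind. Discard the selected inequalities with $q\le0$, which hold on all of $\Lambda(\nn)$. The others represent $G$ as an intersection of at most $a$ weighted games.

Similarly, a vector wins exactly when $w'\cdot x>q'$ for a selected inequality of the second kind. Here $q'\ge0$, since $0\in L$. So each set $\{x\in\Lambda(\nn):w'\cdot x>q'\}$ is either empty or the set of winning vectors of a weighted game. Hence $G$ is a union of at most $b$ weighted games.
\end{proof}

\section{Lower bounds}\label{S:lower}

\subsection{Two tools}

Our examples arise from a weighted game by deciding the ties at the quota in a prescribed way. This device goes back to Gabelman and to Taylor and Zwicker~\cite{TZ95,TZ99}; see also \cite[Lemma 2.1]{Han}. We need a version that keeps the number of types and places the tied vectors far from the boundary of the box.

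\begin{lemma}\label{L:real}
Let $\Gamma$ be a subgroup of $\Z^t$ that is orthogonal to a vector with positive entries. Let $g\in\Z^t$, and suppose that the finite set $S=\{z\in g+\Gamma:z\ge0\}$ is nonempty. Let $C-1$ be the largest coordinate occurring in $S$. For every sufficiently large even $R$ there is an injective homomorphism $\Phi:\Gamma\to\Z^t$ such that the following holds for
\[
\nn=CR\,\one\qquad\text{and}\qquad \varphi(z)=Rg+\tfrac R2\one+\Phi(z-g).
\]
\begin{enumerate}
\item[(i)] All coordinates of the vectors in $\varphi(S)$ lie between $R/4$ and $CR-R/4$.
\item[(ii)] $\varphi(S)=\{x\in\Lambda(\nn):w\cdot x=q\}$ for some $q$ and some $w$ with distinct positive entries.
\item[(iii)] For $S^+\subseteq S$, let $x\in\Lambda(\nn)$ win if $w\cdot x>q$ or $x\in\varphi(S^+)$. This defines a simple game $G(S^+)$ with exactly $t$ types. It has a trade of length $j$ if and only if a sum of $j$ elements of $S^+$ equals a sum of $j$ elements of $S\setminus S^+$.
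\end{enumerate}
\end{lemma}

\begin{proof}
The rank $\rho$ of $\Gamma$ is less than $t$. By the Smith normal form there are a basis $b_1,\dots,b_t$ of $\Z^t$ and positive integers $d_i$ such that $d_1b_1,\dots,d_\rho b_\rho$ is a basis of $\Gamma$. Define a homomorphism $E$ by $E(d_ib_i)=b_{i+1}$, and put $\Phi(u)=Ru+E(u)$. The vectors
\[
b_1,\quad Rd_1b_1+b_2,\ \dots,\ Rd_\rho b_\rho+b_{\rho+1},\quad b_{\rho+2},\ \dots,\ b_t
\]
form a basis of $\Z^t$. So $\Phi$ is injective, and the real span $V$ of $\Phi(\Gamma)$ satisfies $V\cap\Z^t=\Phi(\Gamma)$. Since $E$ does not depend on $R$, for large $R$ we have $\|\Phi(u)\|_\infty\ge\frac R2\|u\|_\infty$ for all $u\in\Gamma$.

The integer points of $\varphi(g)+V$ are the vectors
\[
\varphi(z)=R\bigl(z+\tfrac12\one\bigr)+E(z-g),\qquad z\in g+\Gamma.
\]
If $z\in S$, or if $\varphi(z)\in\Lambda(\nn)$, then $\|z-g\|_\infty$ is bounded independently of $R$. In both cases $\|E(z-g)\|_\infty\le R/4$ for large $R$. This proves (i). It also shows that $\varphi(z)\in\Lambda(\nn)$ forces $z\ge0$. Hence $\Lambda(\nn)\cap(\varphi(g)+V)=\varphi(S)$.

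As $R$ grows, $V$ tends to the span of $\Gamma$. So for large $R$ the positive vectors form a nonempty open subset of $V^\perp$. Choose $w$ in this subset so that it is not orthogonal to $x-\varphi(g)$ for any $x\in\Lambda(\nn)\setminus\varphi(S)$, nor to $e_i-e_j$ for any $i\ne j$. This is possible because these finitely many vectors lie outside $V$; the vectors $e_i-e_j$ are too short to lie in $\Phi(\Gamma)$. With $q=w\cdot\varphi(g)$ we obtain (ii).

Since $w$ is positive, (i) shows that $G(S^+)$ is a simple game. If $w_i>w_j$ and $x\in\varphi(S)$, then $x+e_i-e_j$ wins and $x-e_i+e_j$ loses. So the game has exactly $t$ types. Taking the inner product with $w$ shows that all vectors in a trade lie in $\varphi(S)$. The injectivity of $\Phi$ now gives (iii).
\end{proof}

The definition of dimension allows weights that differ within a class. The next lemma shows that such weights are of little use far from the boundary.

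\begin{lemma}\label{L:entropy}
Let $G$ have $t$ classes, all of size $\nu$, and let $\delta>0$. Let $A\subseteq W$ and $B\subseteq L$ consist of vectors with all coordinates in $[\delta\nu,(1-\delta)\nu]$. If $D$ is an integer with
\[
\dim G\le D<\frac{\exp(2\delta^4\nu)}{(\nu+1)^t},
\]
then $B$ is a union of $D$ sets whose convex hulls are disjoint from $\conv A$.
\end{lemma}

\begin{proof}
Write $G$ as an intersection of weighted games $G_1,\dots,G_D$. For each $y\in B$, choose $l$ such that at least a fraction $1/D$ of the coalitions with vector $y$ lose in $G_l$. Call the family of these coalitions $F_y$, and put $y$ into the set $B_l$. For a voter $v$, let $p^y_v$ be the proportion of the members of $F_y$ that contain $v$.

Let $H$ be the binary entropy function with natural logarithms. We have $H''\le-4$ and $\sum_{v\in N_j}p^y_v=y_j$. Subadditivity of entropy therefore gives
\[
\ln|F_y|\le\sum_vH(p_v^y)\le\sum_j\nu H(y_j/\nu)-2\sum_j\sum_{v\in N_j}(p^y_v-y_j/\nu)^2 .
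\]
Also $|F_y|\ge\frac1D\prod_j\binom{\nu}{y_j}$ and $\binom{\nu}{y_j}\ge\exp(\nu H(y_j/\nu))/(\nu+1)$. So the double sum is less than $\delta^4\nu$. By the Cauchy--Schwarz inequality,
\[
\sum_{v\in N_j}|p^y_v-y_j/\nu|\le\delta^2\nu\qquad(1\le j\le t).
\]

Suppose that $z\in\conv B_l\cap\conv A$, and put $\pi_j=z_j/\nu\in[\delta,1-\delta]$. Let $\omega\in\R^N$ and $q$ be weights and a quota for $G_l$. Write $z$ as a convex combination of the $y\in B_l$, and let $p\in[0,1]^N$ be the same combination of the $p^y$. Then
\[
\omega\cdot p<q,\qquad \sum_{v\in N_j}p_v=z_j,\qquad\sum_{v\in N_j}|p_v-\pi_j|\le\delta^2\nu .
\]

For $v\in N_j$ let $\gamma_v=\min\{p_v/\pi_j,\ (1-p_v)/(1-\pi_j)\}$. Then $1-\gamma_v\le|p_v-\pi_j|/\delta$, so the sum $\tau_j=\sum_{v\in N_j}\gamma_v$ is at least $(1-\delta)\nu$. For $x\in A$ define $f^x\in\R^N$ by
\[
f^x_v=p_v+\gamma_v\,\frac{x_j-z_j}{\tau_j}\qquad(v\in N_j).
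\]
We have $z_j-x_j\le(\pi_j-\delta)\nu\le\pi_j\tau_j$, and likewise $x_j-z_j\le(1-\pi_j)\tau_j$. Hence $0\le f^x_v\le1$. The sum of $f^x$ over $N_j$ is the integer $x_j$. It follows that $f^x$ is a convex combination of incidence vectors of coalitions with vector $x$. All these coalitions win in $G_l$, so $\omega\cdot f^x\ge q$.

Finally, write $z=\sum_{x\in A}\lambda_xx$ as a convex combination. Then $p=\sum\lambda_xf^x$, so $\omega\cdot p\ge q$, a contradiction.
\end{proof}

By Lemma~\ref{L:real}(i), this applies to $G(S^+)$ with $A=\varphi(S^+)$, $B=\varphi(S\setminus S^+)$, $\nu=CR$ and $\delta=1/(4C)$. Note that $\delta$ does not depend on $R$.

\subsection{The length of the trades}

The Sylvester sequence $2,3,7,43,1807,\dots$ is defined by $s_1=2$ and $s_{i+1}=1+s_1\cdots s_i$. It satisfies
\[
\sum_{i\le j}\frac1{s_i}=1-\frac1{s_{j+1}-1}\qquad\text{and}\qquad s_j-1\ge2^{2^{j-2}}\quad(j\ge2).
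\]
The simplex used next is known from toric geometry~\cite{Kas}. We verify the property that we need.

\begin{theorem}\label{T:sylvester}
For every $t\ge3$ there are a constant $c_t>0$ and infinitely many $n$ for which some $(s_{t-1}-1)$-trade robust game with $t$ types and $n$ voters has dimension at least $2^{c_tn}$.
\end{theorem}

\begin{proof}
Put $h=s_{t-1}$ and
\[
g=\Bigl(\frac{h-1}{s_1},\dots,\frac{h-1}{s_{t-2}},1,1\Bigr)\in\Z^t,\qquad \Gamma=\{hu-|u|g:u\in\Z^t\}.
\]
Then $|g|=h$, so $\Gamma$ is orthogonal to $\one$. We claim that $S=\{he_1,\dots,he_t,g\}$.

The elements of $g+\Gamma$ are the vectors $z=hu-lg$ with $u\in\Z^t$ and $l=|u|-1$. Adding $g$ to $u$ increases $l$ by $h$ and leaves $z$ unchanged. So we may assume $0\le l\le h-1$. For $l=0$ the nonnegative vectors $z$ are exactly the $he_i$.

Let $l\ge1$ and $z\ge0$. Then $u_{t-1},u_t\ge1$. For $i\le t-2$ we have $s_iu_i\ge l-l/h>l-1$, and so $u_i\ge l/s_i$. Summing gives
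\[
l+1=|u|\ge l-\frac{l}{h-1}+2 .
\]
Hence $l=h-1$ and all these lower bounds on the $u_i$ are attained. Thus $u=g$ and $z=g$, which proves the claim.

Take $S^+=\{he_1,\dots,he_t\}$. A sum of elements of $S^+$ has all coordinates divisible by $h$, while the last coordinate of $jg$ is $j$. So $G(S^+)$ is $(h-1)$-trade robust. Since $g\in\conv S^+$, the conclusion of Lemma~\ref{L:entropy} fails for every $D$. Hence $\dim G(S^+)\ge\exp(2\delta^4\nu)/(\nu+1)^t$. Here $\nu=n/t$, and $\delta$ depends only on $t$. Let $R$ grow.
\end{proof}

For $t=3$ we obtain $2$-trade robust games of exponential dimension. By Theorem~\ref{T:boolean}, each of them is nevertheless a union of at most eight games of dimension at most eight. In particular, the union in that theorem cannot be dispensed with. Theorems~\ref{T:dim} and~\ref{T:sylvester} together give the following.

\begin{corollary}\label{C:kappa}
For $t\ge3$, let $\kappa(t)$ be the least $k$ such that the $k$-trade robust games with $t$ types have bounded dimension. Then $s_{t-1}\le\kappa(t)\le(100t^3)^{2^t}$. In particular,
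\[
\log_2\log_2\kappa(t)=t+O(\log\log t).
\]
\end{corollary}

Kashimura, Numata and Takemura \cite[Conjecture 5.1]{KNT} conjectured a separation property for partitions of finite integrally convex subsets of $\Z^t$. For a box, it would imply that a partition without trades of length at most $t$ has no trades at all. The games above have a trade of length $s_{t-1}$ and none shorter. They therefore disprove that conjecture for every $t\ge4$.

\subsection{The number of weighted games}

\begin{theorem}\label{T:exp}
For all $t\ge4$ and $k\ge2$ there is a $k$-trade robust game with $t$ types whose dimension is at least $2^{\lfloor t/4\rfloor}/t^2$.
\end{theorem}

\begin{proof}
Put $s=\lfloor t/4\rfloor$, $T=k+1$ and $M=T^{2^s}$. Call the first $4s$ coordinates $a_i,a_i',b_i,b_i'$ for $1\le i\le s$, and require the other coordinates to be zero. Write $v_0=1$ and $v_i=a_i+T^{2^{i-1}}b_i$. Consider the equations
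\[
(M+1)(a_i+a_i')+M(b_i+b_i')=M(M+1),\qquad a_i+b_i=v_{i-1}\qquad(1\le i\le s).
\]
Let $S$ be the set of their nonnegative integer solutions.

The first equation says that $(a_i+a_i',\,b_i+b_i')$ is either $(M,0)$ or $(0,M+1)$. Given $v_{i-1}$, each alternative determines the four variables. The first gives $v_i=v_{i-1}$, and the second gives $v_i=T^{2^{i-1}}v_{i-1}$. Both are always possible, since $v_{i-1}\le M$. So $S$ has $2^s$ elements, and the linear form $v_s$ takes each of the values $T^0,T^1,\dots,T^{2^s-1}$ once on $S$. By the uniqueness of expansions in base $T$, a sum of at most $k$ elements of $S$ determines its summands.

Let $\Gamma$ be the group of integer solutions of the homogeneous system, and let $g\in S$. Adding the equations of the first kind and the equations for the zero coordinates gives a positive vector orthogonal to $\Gamma$. By Lemma~\ref{L:real}, the game $G(S^+)$ is $k$-trade robust for every $S^+\subseteq S$.

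Let $D$ be the largest integer with $t^2D<2^s$. We may assume $D\ge1$, since otherwise there is nothing to prove. By (\ref{E:count}), intersections of $D$ halfspaces cut at most
\[
2^{(s+1)(t+1)D}\le2^{t^2D}<2^{2^s}
\]
subsets out of $S$. Let $S^+$ be a subset that is not among them, and take $R$ large.

Suppose that $\dim G(S^+)\le D$. Since $\varphi$ is affine, Lemma~\ref{L:entropy} covers $S\setminus S^+$ by $D$ sets whose convex hulls are disjoint from $\conv S^+$. Each of them can be strictly separated from $S^+$ by a hyperplane. This contradicts the choice of $S^+$. Hence $\dim G(S^+)\ge D+1\ge2^s/t^2$.
\end{proof}

In particular, for $t\ge48$ no trade test of bounded length decides weightedness. For such $t$, this is why the positive answer to the question of \cite{FFK} has to allow more than one weighted game.

\subsection{The number of delegates}

\begin{theorem}\label{T:half}
If $1\le m<t/2$, then some non-weighted game with $t$ types has a $2$-trade robust $m$-fold refinement. Thus Theorems~\ref{T:residue} and~\ref{T:refine} fail for these $m$.
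\end{theorem}

\begin{proof}
Let $\Gamma$ consist of the integer vectors with coordinate sum $0$ whose coordinates are all congruent modulo $t$. Let $g=m\one$. Then
\[
S=\{j\one+tc:\ 0\le j\le m,\ c\in\Z^t_{\ge0},\ |c|=m-j\}.
\]
Let $S^+$ consist of the elements with $j=0$. The coordinates of a sum of two elements of $S\setminus S^+$ are congruent modulo $t$ to a number between $2$ and $2m$. Since $2m<t$, the game $G'=G(S^+)$ is $2$-trade robust.

Choose a large $R$ divisible by $2m$. Define $G$ on $\Lambda(\nn/m)$ by letting $x$ win exactly when $mx$ wins in $G'$. We have $tme_i-g\in m\Gamma$, so $x_i=\varphi(tme_i)/m$ and $y=\varphi(g)/m$ are integer vectors. In $G$ the $x_i$ win, $y$ loses, and $x_1+\dots+x_t=ty$. Hence $G$ is not weighted. Finally, $y+e_i-e_j$ wins whenever $w_i>w_j$. So $G$ has exactly $t$ types, and $G'$ is an $m$-fold refinement of it.
\end{proof}

\section{The number of shift-minimal winning vectors}\label{S:r}

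A $2$-trade robust game is \emph{complete} \cite{TZ99}. This means that its classes can be numbered so that $W$ is closed upwards in the order $\succeq$ that compares the partial sums $x_1+\dots+x_k$, $1\le k\le t$. The $\succeq$-minimal elements of $W$ are the \emph{shift-minimal winning vectors}. Let $r$ be their number.

Call $k<t$ a \emph{descent} of $x\in\Lambda(\nn)$ if $x_k>0$ and $x_{k+1}<n_{k+1}$. By the parametrization of Carreras and Freixas~\cite{CF}, every $k<t$ is a descent of some shift-minimal winning vector.

\begin{lemma}\label{L:rt}
Every $2$-trade robust game satisfies $t\le2r^2+2r+1$.
\end{lemma}

\begin{proof}
It suffices to show that a shift-minimal winning vector $x$ has at most $2r+2$ descents. Suppose that $k_0<k_1<\dots<k_{2r+2}$ are descents of $x$. For $1\le i\le r+1$ put
\[
u_i=e_{k_{2i-2}+1}-e_{k_{2i}},\qquad v_i=e_{k_{2i-1}}-e_{k_{2i-1}+1},\qquad I_i=\{k:k_{2i-2}<k<k_{2i}\}.
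\]
Adding $u_i$ raises by one exactly the partial sums with index in $I_i$. Subtracting $v_i$ lowers by one exactly the partial sum with index $k_{2i-1}\in I_i$. Any set of these operations takes $x$ to a vector of $\Lambda(\nn)$. Indeed, a coordinate is lowered at most once, and only at a descent; it is raised at most once, and only directly after a descent.

Call $i$ \emph{marked} if, for some shift-minimal winning vector, the indices at which its partial sums exceed those of $x$ form a nonempty subset of $I_i$. The sets $I_i$ are disjoint, so at most $r-1$ indices are marked. Take two unmarked indices $i\ne j$. In the identity
\[
x+(x+u_i-v_i+u_j-v_j)=(x+u_i-v_j)+(x+u_j-v_i)
\]
both vectors on the left win. So one on the right wins, say $x+u_i-v_j$. Choose a shift-minimal winning vector $x'\preceq x+u_i-v_j$. The partial sum with index $k_{2j-1}$ shows that $x'\ne x$. Since $x$ is shift-minimal, some partial sum of $x'$ exceeds that of $x$, and this can happen only at indices in $I_i$. Hence $i$ is marked, a contradiction.
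\end{proof}

\begin{corollary}
Let $G$ be a complete game with $r$ shift-minimal winning vectors, and put $t_r=2r^2+2r+1$. If $G$ is $2$-trade robust, it is a union of $r$ games of dimension at most $t_r$. If $G$ is $K(t_r)$-trade robust, then $\dim G+\codim G\le2^{t_r}$.
\end{corollary}

\begin{proof}
By Lemma~\ref{L:rt}, $t\le t_r$. The vectors that dominate a given shift-minimal winning vector are described by at most $t$ weighted inequalities, which gives the first statement. The second follows from Theorem~\ref{T:dim}, since $K$ is increasing.
\end{proof}

\section{Open problems}

Table~\ref{Tab} collects the results on the dimension.

\begin{table}[ht]
\centering
\caption{The dimension of $k$-trade robust games with $t\ge4$ types and $n$ voters. Theorem~\ref{T:boolean} applies in all three rows.}\label{Tab}
\medskip
\begin{tabular}{|c|c|}
\hline
length $k$ & largest dimension\\ \hline
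$2\le k<s_{t-1}$ & exponential in $n$ for infinitely many $n$\\
$s_{t-1}\le k<K(t)$ & not determined here\\
$k\ge K(t)$ & between $2^{\lfloor t/4\rfloor}/t^2$ and $2^t-1$, taken over all $n$\\ \hline
\end{tabular}
\end{table}

\begin{question}
Can $(t-1)^t$ be replaced by $2^{O(t)}$ in Theorem~\ref{T:boolean}?
\end{question}

\begin{question}
What is the exact value of $\kappa(t)$? Does the bound of Theorem~\ref{T:dim} already hold for $\kappa(t)$-trade robust games?
\end{question}

The least number of delegates for which Theorem~\ref{T:refine} holds lies between $\lceil t/2\rceil$ and $t-1$. These bounds agree for $t=2$ and $t=3$.

\begin{question}
What is this number for $t\ge4$?
\end{question}

The specific questions of \cite{FFK} on $3$-trade robust games with $t=3$ or $r=2$ are not decided by the results above.

\section{Conclusion}

For a fixed number of types, trade tests of bounded length need not certify a single weighted representation. They do certify an exact representation by a bounded number of weighted games, however many voters there are. Trades between two coalitions suffice if both unions and intersections are allowed. For intersections alone, a length that is doubly exponential in the number of types is necessary and sufficient. Weightedness itself is characterized by trades between two coalitions once every voter is split into $t-1$ delegates.

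\end{document}
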